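# Likelihood geometry of binary latent star forests: ML degrees and attractors of the EM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood (ML) degree is the standard algebraic measure of how hard a statistical model is to fit. For discrete models with latent variables it is known for matrices of rank two and in a range of small cases. Much less is known about its growth with the number of variables, or about how many of the critical points it counts can be local maxima.

This paper determines that growth for binary latent clique star forest models. With $K$ latent and $p$ observed binary variables, the binary logarithm of the ML degree is asymptotic to $p^2+(p-K)2^K$. For the latent class model with $r$ classes it is asymptotic to $(r-1)p^2$. We also construct tables whose likelihood has $2^{p^2/8-O(p)}$ local maxima and, for $K\ge 8$, tables with $2^{2^{K-8}}$ local maxima. Each of these maxima attracts the EM algorithm.

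## 1 Introduction

Alexandr et al. (2024, Section 2) propose the likelihood geometry of the binary latent clique star forest (BLESS) models of Gu (2022) as a direction for algebraic statistics. They identify the smallest model with two latent variables as a rank-two matrix model of ML degree 191. They also note that the EM algorithm depends on its starting point, and ask about its fixed points. We address two questions behind their discussion: how many solutions do the likelihood equations have, and how many of them can trap the algorithm?

In Section 2, we set up the models and prove an inequality that bounds the ML degree of a model from below in terms of smaller problems. It comes from letting the counts in part of the table tend to zero.

In Section 3, we find the ML degree up to a factor $1+o(1)$ in the exponent, uniformly over all star sizes (Theorem 1). A single star gives the two-class latent class model, whose ML degree is $2^{(1+o(1))p^2}$. At the other extreme, $K$ stars with two items each give the $4\times\cdots\times4$ tensors of multilinear rank at most $(2,\dots,2)$, whose ML degree is $2^{(1+o(1))K2^K}$.

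In Section 4, we show that both kinds of growth occur among real local maxima in the interior of the model (Theorem 2). For fixed $K$, the largest possible number of such maxima is $2^{\Theta(p^2)}$. With two items per star it is doubly exponential in $K$, although the log-likelihood is concave once the $4K$ item parameters are fixed.

## 2 Star-forest models and their likelihood equations

### 2.1 Setting and notation

A BLESS model has binary latent variables $A_1,\dots,A_K$ with an arbitrary joint law $\nu$. Its observed variables, or *items*, $Y_1,\dots,Y_p$ are binary and independent given $A$. Item $j$ depends only on its parent $A_{k(j)}$. It equals 1 with probability $\theta_{j,+}$ or $\theta_{j,-}$ according as the parent is 1 or 0. The $n_k$ children of $A_k$ form the $k$th *star*, called a *cherry* when $n_k=2$.

Throughout we assume that every $n_k\ge2$ and that $p\ge3$, as identifiability requires. In particular $K\le p/2$.

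Let $a_{j,1}$ and $a_{j,0}$ be the odds corresponding to $\theta_{j,+}$ and $\theta_{j,-}$, and let $w_\alpha$ be proportional to $\mathbb P(A=\alpha,Y=0)$. The cone over the model is parameterized by
$$
P_y(w,a)=\sum_{\alpha\in\{0,1\}^K}w_\alpha\prod_{j:\,y_j=1}a_{j,\alpha_{k(j)}},\qquad y\in\{0,1\}^p. \tag{1}
$$
For a table $u=(u_y)$ we use the Poisson log-likelihood
$$
\ell_u=\sum_y u_y\log P_y-\sum_yP_y .
$$
This is the multinomial log-likelihood plus $N\log S-S$, where $N=\sum u_y$ and $S=\sum P_y$. The two functions therefore have corresponding critical points and local maxima.

The *ML degree* $\operatorname{ML}(\mathcal M)$ is the number of complex critical points, for general $u$, on the smooth part of the Zariski closure of the model $\mathcal M$, away from the coordinate hyperplanes. A critical point is *nondegenerate* if its Hessian is invertible. We write $\mathbf 0$ and $\mathbf 1$ for the two constant latent states, and $t^y=\prod_j t_j^{y_j}$.

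We also consider the latent class model $\mathcal L_{p,r}$ with $r\ge2$ classes, given by
$$
P_y=\sum_{h=0}^{r-1}w_h\prod_{j:\,y_j=1}a_{j,h}.
$$
For $p\ge2r-1$, its general fibers consist of the $r!$ relabelings of the classes, by the multiway form of Kruskal's theorem (Sidiropoulos and Bro, 2000).

### 2.2 Identifiable points

For $K\ge2$, call a complex point $(w,a)$ *identifiable* if each star has two items with $a_{j,0}\ne a_{j,1}$ and each $2\times2^{K-1}$ flattening of $w$ has rank two. For $K=1$, require three such items and $w_0w_1\neq0$. The next lemma is a version of the identifiability theorem of Gu (2022).

**Lemma 1.** *At an identifiable point the map (1) is an immersion, and its fiber consists of the $2^K$ relabelings of the latent variables.*

*Proof.* Put $v_{k,h}=\bigotimes_{k(j)=k}(1,a_{j,h})$, so that $P=\sum_\alpha w_\alpha\bigotimes_k v_{k,\alpha_k}$. For $K\ge2$, the flattening of $P$ along star $k$ has column space $\operatorname{span}(v_{k,0},v_{k,1})$. The vectors of this plane with first coordinate 1 are $v=\lambda v_{k,0}+(1-\lambda)v_{k,1}$. For the two distinguished items $i,j$ of the star,
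$$
v_{e_i+e_j}-v_{e_i}v_{e_j}=\lambda(1-\lambda)(a_{i,0}-a_{i,1})(a_{j,0}-a_{j,1}).
$$
Thus $v_{k,0}$ and $v_{k,1}$ are recovered, up to order, from the two simple roots of a quadratic. Then $w$ is recovered by linear algebra. These steps are locally holomorphic, so (1) has a local left inverse.

For $K=1$, apply the same argument to the plane spanned by the two slices along the third distinguished item. ∎

### 2.3 Counting critical points with rare cells

Let $f=(f_1,\dots,f_m)$ be nonzero polynomials on $\mathbb C^d$, and let $g$ be a polynomial. A point is *regular* if no $f_i$ vanishes there and the differentials $df_i$ span the cotangent space. Let $\mu(f;g)$ be the number of regular critical points of $\sum u_i\log f_i-g$ for general $u$, and put $\mu(f)=\mu(f;\sum f_i)$. The following facts are standard; compare Huh and Sturmfels (2014).

**Lemma 2.**

*(a) For general $u$, the regular critical points are nondegenerate and avoid any prescribed proper subvariety.*

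*(b) For every $u\in\mathbb C^m$, there are at most $\mu(f;g)$ nondegenerate regular critical points.*

*(c) Deleting some of the $f_i$ while keeping $g$ does not increase $\mu(f;g)$.*

*(d) If the $f_i$ are real and are all positive at some real regular point, then $\mu(f)\ge1$.*

*Proof.* If there are no regular points, then $\mu(f;g)=0$ and (a) and (b) are trivial. Otherwise, the pairs $(\vartheta,u)$ with $\vartheta$ regular and critical form an affine bundle of rank $m-d$ over the regular set. This is a smooth irreducible variety of dimension $m$. Its projection to $u$ is étale exactly at the nondegenerate critical points. Generic smoothness and a dimension count give (a), and the implicit function theorem gives (b).

For (c), use (a) for the smaller family to avoid the zeros of the deleted polynomials. Then apply (b) with zero weights on those polynomials. For (d), take $u=f(\vartheta)$. The point $\vartheta$ is then critical, with Hessian $-\sum (df_i)^2/f_i$. ∎

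The argument for (a) also applies on the smooth part of the model's Zariski closure. Hence $\mu(P)$ is the ML degree times the size of a general fiber of $P$. For BLESS models, $\mu(P)=2^K\operatorname{ML}(\mathcal M)$.

The next lemma is our main tool for lower bounds. Sending part of the data to zero is an established technique; see Gross and Rodriguez (2014) and Agostini et al. (2023).

**Lemma 3.** *Let $P(\vartheta)$ and $Q(\vartheta,z)$ be families of nonzero polynomials, with each $Q_i$ homogeneous of positive degree in $z$. Let $g$ be the sum of the $Q_i$ of degree one in $z$. Take any point $\vartheta_0$, and any subfamily $Q'$ such that no $Q'_i(\vartheta_0,\cdot)$ is the zero polynomial. Then*
$$
\mu(P,Q)\ \ge\ \mu(P)\cdot\mu\big(Q'(\vartheta_0,\cdot);\,g(\vartheta_0,\cdot)\big).
$$

*Proof.* Call the last factor $\mu_0$. Choose weights $v$ such that
$$
\Phi_\vartheta(z)=\sum_i v_i\log Q'_i(\vartheta,z)-g(\vartheta,z)
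$$
has $\mu_0$ nondegenerate regular critical points when $\vartheta=\vartheta_0$. The set of $\vartheta$ for which it has at least $\mu_0$ such points is constructible and contains a neighborhood of $\vartheta_0$. It therefore contains a nonempty Zariski open set. By Lemma 2(a), we can choose data $u$ for $P$ whose $\mu(P)$ regular critical points are nondegenerate and lie in that set.

Now use the data $(u,\varepsilon v)$ and replace $z$ by $\varepsilon z$. Up to a constant, the log-likelihood becomes
$$
\ell_u(\vartheta)+\varepsilon\,\Phi_\vartheta(z)+\varepsilon^2E(\vartheta,z,\varepsilon), \tag{2}
$$
where $E$ is a polynomial. Divide the critical equations for $z$ by $\varepsilon$. At $\varepsilon=0$, the system has at least $\mu(P)\mu_0$ solutions with invertible, block triangular Jacobian. They persist for small $\varepsilon\ne0$, and they are regular for the family $(P,Q')$. Lemma 2(b) and (c) finish the proof. ∎

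The second factor will be estimated through hyperplane arrangements, in the manner of Varchenko (1995). For a central arrangement $\mathcal A$ in $\mathbb R^d$ whose normals span, let $\kappa(\mathcal A)$ be the absolute value of the constant term of its characteristic polynomial. A *flat* is an intersection of some of its hyperplanes.

**Lemma 4.** *Let the linear forms $f_i$ define $\mathcal A$, and let $g$ be a real linear form lying in no proper subspace spanned by some of the $f_i$. For positive $u$, the function $\sum u_i\log f_i-g$ has at least $\kappa(\mathcal A)$ nondegenerate critical points. Moreover,*
$$
2^d\kappa(\mathcal A)\ \ge\ \#\{\text{regions of }\mathcal A\}\ \ge\ \#\{\text{flats of }\mathcal A\}.
$$

*Proof.* By Greene and Zaslavsky (1983), there are exactly $\kappa(\mathcal A)$ regions on whose closure $g$ is positive away from the origin. On each, $\sum u_i\log|f_i|-g$ has negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. Each therefore contains a nondegenerate critical point.

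The Tutte polynomial $T$ of $\mathcal A$ has nonnegative coefficients and degree $d$ in its first variable, and $\kappa(\mathcal A)=T(1,0)$. By Zaslavsky (1975), the number of regions is $T(2,0)\le2^dT(1,0)$. This number is also the sum, over all flats, of the absolute values of the Möbius function, and each summand is at least 1. ∎

## 3 The ML degree of star-forest models

### 3.1 Introduction

Catanese et al. (2006) introduced the ML degree and gave upper bounds that are attained by generic polynomials. The polynomials (1) are far from generic. Hauenstein et al. (2014) computed the ML degrees of small matrices of bounded rank, including the value 191 for two cherries. Rodriguez and Wang (2017) obtained a recursion for all matrices of rank two. These results concern two-way tables. We know of no earlier determination of the growth in $p$ or $K$.

We prove two lower bounds, one from adding stars and one from adding items. Together they match a Bézout bound.

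### 3.2 Adding a star, and a first example

Write $a_{j,0}=x_j$ and $a_{j,1}=x_jt_j$. For positive $t_j\ne1$, let $\mathcal A(t)$ be the arrangement of the hyperplanes $\{w:P_y(w,a)=0\}$ in $\mathbb R^{2^K}$. It does not depend on the nonzero numbers $x_j$. Its normals span, because $w\mapsto P(w,a)$ is injective.

**Lemma 5.** *If $\mathcal M'$ is obtained from $\mathcal M$ by adding a star, then $\operatorname{ML}(\mathcal M')\ge\kappa(\mathcal A(t))\operatorname{ML}(\mathcal M)$ for each arrangement $\mathcal A(t)$ of $\mathcal M$.*

*Proof.* Adding an item $j$ to an existing star adds cells that are linear in $(a_{j,0},a_{j,1})$. By Lemmas 3 and 2(d), this does not decrease the ML degree. We may therefore assume that the new star is a cherry.

At a general point of $\mathcal M'$, the four slices along this cherry span a plane, and the first two form a basis. The slices thus have the form
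$$
P(w,a),\qquad P(z,a),\qquad c_1P(w,a)+c_2P(z,a),\qquad c_3P(w,a)+c_4P(z,a).
$$
The number of parameters here equals the dimension of the cone over $\mathcal M'$, so this map parameterizes that cone. Its general fibers have $2^K$ points, as for $\mathcal M$, since the first slice determines $(w,a)$ up to relabeling.

Apply Lemma 3 to adjoin $z$. The linear form $g$ has coefficient tensor
$$
\bigotimes_k\Big(\prod_{k(j)=k}(1+x_j),\ \prod_{k(j)=k}(1+x_jt_j)\Big).
$$
As $x$ varies, each factor spans $\mathbb R^2$, so these tensors lie in no fixed proper subspace. For general $x$, Lemma 4 applies and gives the factor $\kappa(\mathcal A(t))$. Adjoining $c$ gives a further factor of at least 1, by Lemmas 3 and 2(d). ∎

**Example 1.** For two cherries and general $t$, the normals of $\mathcal A(t)$ form a $4\times4$ grid on a quadric in $\mathbb P^3$. They span 8 lines with four points and 72 with two. They span 16 planes with seven points and 96 with three. The characteristic polynomial is
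$$
s^4-16s^3+96s^2-240s+159 .
$$
In the last step of the proof above, each of $(c_1,c_2)$ and $(c_3,c_4)$ sees 16 distinct lines through the origin and contributes a factor 15. The model with three cherries therefore has ML degree at least
$$
191\cdot159\cdot15^2=6{,}833{,}025 .
$$

### 3.3 Many latent variables

The arrangement $\mathcal A(t)$ has many linear dependencies. Nevertheless, on a logarithmic scale it has almost as many flats as a generic arrangement of the same size.

**Lemma 6.** *Every BLESS model has an arrangement with*
$$
\log_2\kappa(\mathcal A(t))\ \ge\ (1-4K^{-1/2})\,(p-K)\,2^K .
$$

*Proof.* Write a cell as $y=(\alpha,\beta)$, where $\alpha_k$ is the answer to the first item of star $k$ and $\beta_k\in\{0,1\}^{n_k-1}$ lists the other answers. Give the first item of each star the value $t_j=\varepsilon^{-2}$, with $0<\varepsilon<1$. Let the other $t_j$ be distinct primes. In the coordinates $z_\alpha=\varepsilon^{-|\alpha|}w_\alpha$, the hyperplane of $(\alpha,\beta)$ is
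$$
z_\alpha=-\sum_{\emptyset\ne T\subseteq[K]}\varepsilon^{|T|}\Big(\prod_{k\in T}c_k(\alpha_k,\beta_k)\Big)z_{\alpha+e_T}. \tag{3}
$$
Here $e_T$ is the indicator vector of $T$, and indices are added modulo 2. The coefficients are $c_k(0,\beta_k)=t^{\beta_k}$ and $c_k(1,\beta_k)=t^{-\beta_k}$, so each is injective in $\beta_k$.

Let $b$ be the largest number of the form $2^h-1$ with $b\le\sqrt K$, and let $B$ index the $b$ smallest stars. Let $D$ be the set of $\alpha$ whose restriction to $B$ lies in a Hamming code of length $b$. Then $|D|=2^K/(b+1)$, and every $\alpha\notin D$ has an $l\in B$ with $\alpha+e_l\in D$.

For each $\alpha\notin D$ choose one hyperplane $(\alpha,\beta(\alpha))$, as follows:

- For $l\in B$, let $\beta_l(\alpha)$ be all zeros if $|\alpha|$ is even and all ones if $|\alpha|$ is odd.
- For $k\notin B$, choose $\beta_k(\alpha)$ freely.

Abbreviate $c_k^\alpha=c_k(\alpha_k,\beta_k(\alpha))$. The chosen equations (3) express the $z_\alpha$ with $\alpha\notin D$ as linear functions of the $z_\delta$ with $\delta\in D$. The coefficients are rational in $\varepsilon$, and
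$$
z_\alpha=-\varepsilon\sum_{i:\ \alpha+e_i\in D}c_i^\alpha z_{\alpha+e_i}+O(\varepsilon^2). \tag{4}
$$

We claim that these linear functions determine all the free choices. Fix $\alpha\notin D$ and $k\notin B$, and take $l\in B$ with $\alpha+e_l\in D$. Then $\delta=\alpha+e_k+e_l$ lies in $D$, whereas $\alpha+e_k$ does not.

Substitute (4) into (3) and extract the coefficient of $z_\delta$. Since $z_{\alpha+e_l}$ is itself a free coordinate, only $T=\{k\}$ and $T=\{k,l\}$ contribute at order $\varepsilon^2$. The coefficient is
$$
\varepsilon^2\,c_k^\alpha\,\big(c_l^{\alpha+e_k}-c_l^\alpha\big)+O(\varepsilon^3).
$$
By the parity rule, the difference in parentheses is nonzero and independent of the free choices. Hence this coefficient determines $c_k^\alpha$, and so $\beta_k(\alpha)$. This proves the claim.

For all but finitely many $\varepsilon$, different choices thus give different flats. The binary logarithm of their number is
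$$
(2^K-|D|)\sum_{k\notin B}(n_k-1)\ \ge\ 2^K\Big(1-\frac1{b+1}\Big)\Big(1-\frac bK\Big)(p-K).
$$
By Lemma 4, passing to $\kappa$ subtracts at most $2^K\le(p-K)2^K/K$. Since $b+1>\sqrt K/2$, the bound follows. ∎

### 3.4 Many items

Let $\mathcal T_n$ be the arrangement of the hyperplanes $y\cdot\tau=0$ in $\mathbb R^n$, for $0\ne y\in\{0,1\}^n$. Those with $y_1=1$ already cut out one region for each Boolean threshold function of $n-1$ variables. Zuev (1989) proved that the number of threshold functions of $n$ variables is $2^{(1+o(1))n^2}$. Lemma 4 therefore gives
$$
\log_2\kappa(\mathcal T_n)\ge(1-o(1))n^2. \tag{5}
$$

**Lemma 7.** *If $n=p-(2r-1)\ge1$, then $\operatorname{ML}(\mathcal L_{p,r})\ge\kappa(\mathcal T_n)^{r-1}$. For a BLESS model with $n=p-\max(3,2K)\ge1$, we have $\operatorname{ML}(\mathcal M)\ge\kappa(\mathcal T_n)$.*

*Proof.* For $\mathcal L_{p,r}$, apply Lemma 3 with $P$ the model on the first $2r-1$ items, which we call the base, and with $z$ the odds of the other $n$ items. Choose $\vartheta_0$ with all $w_h=1$, and let the odds vectors $(a_{i,h})_h$ of the base items be
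$$
e_0,\dots,e_{r-1},\qquad e_0-e_1,\dots,e_0-e_{r-1}.
$$
For the other items write $a_{j,0}=x_j$, and $a_{j,h}=x_jt_{h,j}$ for $h\ge1$.

For $Q'$ we take the polynomials
$$
x_j,\qquad x_jt_{h,j},\qquad x^y(1-t_h^y)\quad(0\ne y\in\{0,1\}^n),
$$
all of which come from cells in which exactly one base item equals 1. The product $\prod_i(1+a_{i,h})$ over the base items is $2^r$ for $h=0$ and zero otherwise. Hence $g=2^r\sum_j x_j$. With suitable complex weights, $\Phi_{\vartheta_0}$ is
$$
\sum_j(\log x_j-2^rx_j)+\sum_{h=1}^{r-1}\Psi(t_h),\qquad
\Psi(t)=\sum_jc_j\log t_j+\eta\sum_{y\ne0}\log(1-t^y),
$$
where $c$ is a general real vector and $\eta>0$.

Put $t=e^{-\eta\tau}$. Up to a constant,
$$
\Psi/\eta=\sum_{y\ne0}\log(y\cdot\tau)-c\cdot\tau+O(\eta).
$$
By Lemma 4, $\Psi$ has at least $\kappa(\mathcal T_n)$ nondegenerate critical points for small $\eta$. The resulting critical points of $\Phi_{\vartheta_0}$ are regular, since $Q'$ contains all the coordinates $a_{j,h}$. The base has ML degree at least 1 and the same fiber size as the full model, so the first bound follows.

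For a BLESS model, let the base have two items from each star, or three items if $K=1$. Put $w_{\mathbf 0}=w_{\mathbf 1}=1$ and all other $w_\alpha=0$. Give three base items the odds used above for $r=2$, and give the remaining base items zero odds. We obtain the same function $\Phi_{\vartheta_0}$. ∎

### 3.5 Growth of the ML degree

**Theorem 1.** *As $p\to\infty$, the following hold.*

**(i)** *Uniformly over $K$ and the star sizes $n_k\ge2$, the BLESS model satisfies*
$$
\log_2\operatorname{ML}(\mathcal M)=(1+o(1))\big(p^2+(p-K)2^K\big).
$$

**(ii)** *For fixed $r\ge2$,*
$$
\log_2\operatorname{ML}(\mathcal L_{p,r})=(r-1+o(1))\,p^2 .
$$

*Proof. Upper bounds.* Put $m=2^p$ and $d=2^K+2p$, so that $d\le m$. Write $P_y=x^yF_y(w,t)$ and $S=\sum_y P_y$. For general $u$, the regular critical points have all $x_j\ne0$. They give isolated solutions of
$$
z_yF_y=u_y,\qquad \sum_yz_y\,\partial F_y=\partial S,\qquad x_j\,\partial_{x_j}S=\sum_yu_yy_j,
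$$
where $\partial$ runs over the partial derivatives in $w$ and $t$.

There are $m+d$ equations. Each has degree at most 1 in each of the groups $z$ and $w$, and at most $p$ in each of the groups $t$ and $x$. Only the last $d$ equations involve $x$. The multihomogeneous Bézout bound (Morgan and Sommese, 1987) sums products of degrees over the assignments of equations to groups, with each group receiving as many equations as it has variables. It gives
$$
\mu(P)\le\binom dp\binom{m+d}{p}\binom{m+d}{2^K}\,p^{2p}.
$$
The binary logarithm of this bound is at most
$$
p^2+(p-K)2^K+O(2^K+pK+p\log p).
$$
The error term is uniformly of smaller order, since $p-K\ge p/2$.

For $\mathcal L_{p,r}$, the groups $w$ and $t$ have $r$ and $(r-1)p$ variables. The same count gives $(r-1)p^2+O(p\log p)$.

*Lower bounds.* Part (ii) follows from Lemma 7 and (5). For part (i), by passing to subsequences we may assume that $K$ is bounded or tends to infinity. In the bounded case $(p-K)2^K=O(p)$, and Lemma 7 again suffices.

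Suppose $K\to\infty$. Let $\mathcal M_k$ be the model on the $k$ largest stars, with $p_k$ items, and put $K_0=K-\lceil\sqrt K\rceil$. Since $p_k\ge kp/K$, we have $p_k\sim p$ and $p_k-k\sim p-K$ uniformly for $k\ge K_0$. Applying Lemmas 5 and 6 for $k=K_0,\dots,K-1$ gives
$$
\log_2\operatorname{ML}(\mathcal M)\ \ge\ \log_2\operatorname{ML}(\mathcal M_{K_0})+(1-o(1))(p-K)(2^K-2^{K_0}).
$$
If $K\le\sqrt p$, the first term is at least $(1-o(1))p^2$ by Lemma 7 and (5). If $K>\sqrt p$, it is nonnegative and $p^2=o(2^K)$. In both cases the lower bound follows. ∎

## 4 Attractors of the EM algorithm

### 4.1 Introduction

Multimodal latent class likelihoods are documented by Fienberg et al. (2009). Kubjas et al. (2015) and Allman et al. (2019) study EM fixed points and model boundaries for matrices and small tensors. For Gaussian mixtures, Améndola et al. (2016) show that the number of critical points is unbounded in the sample size. Our question is how many interior maxima a BLESS likelihood can have.

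Let $\operatorname{Max}(\mathcal M)$ be the largest number, over tables of positive integers, of identifiable nondegenerate local maxima with
$$
\nu_\alpha>0,\qquad 0<\theta_{j,-}<\theta_{j,+}<1 .
$$
By Lemmas 1 and 2(b), these maxima are distinct distributions, and $\operatorname{Max}(\mathcal M)\le\operatorname{ML}(\mathcal M)$.

Each is an attracting fixed point of EM. Indeed, the Jacobian of the EM map there is $I_c^{-1}(I_c-I_o)$, where the observed and complete information matrices satisfy $0\prec I_o\preceq I_c$ (Dempster et al., 1977). Its eigenvalues lie in $[0,1)$.

**Theorem 2.** *Every BLESS model satisfies the following bounds, with an absolute implied constant.*

**(i)** *(Many items)* $\ \log_2\operatorname{Max}(\mathcal M)\ge p^2/8-O(p)$.

**(ii)** *(Many latent variables)* $\ \log_2\operatorname{Max}(\mathcal M)\ge2^{K-8}$ *if $K\ge8$.*

For $K$ cherries, the table has $m=4^K$ cells. Theorems 1 and 2 then give
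$$
2^{\sqrt m/256}\ \le\ \operatorname{Max}(\mathcal M)\ \le\ \operatorname{ML}(\mathcal M)=m^{(1/2+o(1))\sqrt m}.
$$

### 4.2 Preliminaries on stable maxima

Consider continuous functions from a locally compact metric space to $[-\infty,\infty)$. A *summit* of $f$ is a nonempty compact set $\Sigma$ on which $f$ is finite and constant, such that $f<f(\Sigma)$ on the rest of some neighborhood of $\Sigma$.

**Lemma 8.**

*(a) Suppose $h$ attains a finite maximum, and $\Sigma$ is a summit of the restriction of $f$ to the maximizers of $h$. Let $e_\eta$ be continuous real functions tending to zero uniformly near $\Sigma$. Then each neighborhood of $\Sigma$ contains a summit of $h+\eta(f+e_\eta)$ for all small $\eta>0$.*

*(b) Let $\Sigma$ be a summit of $f$ on a polytope, and let $\beta\le0$ be finite exactly on the relative interior. Then each neighborhood of $\Sigma$ contains an interior summit of $f+\eta\beta$ for all small $\eta>0$.*

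*Proof.* Take a small compact neighborhood $U$ of $\Sigma$. It suffices to show that the perturbed function has a larger value somewhere in $U$ than anywhere on $\partial U$. Its maximizers in $U$ then form a summit.

For (a), choose $c>0$ such that the compact set $\partial U\cap\{f\ge f(\Sigma)-c\}$ contains no maximizer of $h$. On this set, $h$ falls short of its maximum by a fixed amount, and $f$ is bounded above. On the rest of $\partial U$, the term $\eta f$ loses at least $\eta c$. Both losses exceed the perturbation for small $\eta$.

For (b), choose a point of $U$ in the interior of the polytope at which $f$ exceeds its supremum on $\partial U$. ∎

Taking $h=0$ in (a) shows that summits survive locally uniform perturbations.

To prove $\operatorname{Max}(\mathcal M)\ge L$, it is now enough to find nonnegative real data for which $\ell_u$ has $L$ disjoint summits, consisting of positive identifiable points with $a_{j,1}>a_{j,0}$ for every $j$. We can perturb such data to a general positive rational table. Lemmas 8(a) and 2(a) give $L$ nondegenerate maxima, and scaling makes the table integral.

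### 4.3 The setting of many items

We prove Theorem 2(i) for $p\ge5$ and $K\le p/4$. For large $p$, the case $K>p/4$ follows from part (ii).

Take $\lfloor p/4\rfloor$ disjoint pairs of items, leaving a base of $b\ge p/2$ items with at least two in each star. We first give the latent states $\mathbf 0$ and $\mathbf 1$ total mass 1 each in the base model, and give all other states mass zero.

Let $B$ be large. For $i=1,\dots,b$, give base item $i$ the odds $(x,xB^{2^i})$, where $x>0$ solves
$$
\prod_{i=1}^b\frac{1+x}{1+xB^{2^i}}=\frac12 .
$$
The base cells can then be numbered $s=0,\dots,2^b-1$, so that cell $s$ has likelihood ratio $B^{2s}/2$ for $\mathbf 1$ against $\mathbf 0$.

We use the function $\Phi$ of (2), with $z$ the odds of the paired items. For each paired item $j$, put weight 2 on the cell $(0,e_j)$. For each pair $\{j,j'\}$ and each $s\ge1$, put weight $3B^{-s}$ on the cell $(s,e_j+e_{j'})$. Use the coordinates
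$$
(a_{j,0},a_{j,1})=\frac{x_j}{1+t_j}\,(1,t_j),
$$
and set $N=2+3\sum_{s=1}^{2^b-1}B^{-s}$. Up to a constant,
$$
\Phi=\sum_j(N\log x_j-x_j)+\sum_{\{j,j'\}}G(t_j,t_{j'}),
$$
where
$$
\begin{aligned}
G(t,t')={}&3\sum_{s=1}^{2^b-1}B^{-s}\log\big(1+\tfrac12B^{2s}tt'\big)\\
&+2\log\big[(1+\tfrac t2)(1+\tfrac{t'}2)\big]-N\log\big[(1+t)(1+t')\big].
\end{aligned}
$$

Fix $s\ge1$ and put $(t,t')=B^{-s}(\tau,\tau')$. As $B\to\infty$, the function $B^sG$, minus a constant, converges locally uniformly on the positive quadrant to
$$
3\log(1+\tau\tau'/2)-\tau-\tau' .
$$
Indeed, a summand with index $s'\ne s$ contributes a constant plus $O(B^{-|s-s'|})$, and $N\to2$. The limit has a critical point at $(2,2)$, with negative definite Hessian
$$
\begin{pmatrix}-1/3&1/6\\1/6&-1/3\end{pmatrix}.
$$
For large $B$, the function $G$ therefore has $2^b-1$ disjoint summits, all with $t,t'<1$. Consequently $\Phi$ has $(2^b-1)^{\lfloor p/4\rfloor}$ disjoint summits.

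Give the other latent states small positive masses. The summits persist, and the resulting base parameter $\vartheta$ is positive and identifiable. Take base data $u=P(\vartheta)$, so that the maximizers of $\ell_u$ are just the relabelings of $\vartheta$. By (2) and Lemma 8(a), the full likelihood has at least as many summits as $\Phi$ for small $\varepsilon$.

Finally, exchange the two answers of each paired item, so that $a_{j,1}>a_{j,0}$ for every $j$ on every summit. We obtain
$$
\log_2\operatorname{Max}(\mathcal M)\ge\lfloor p/4\rfloor\log_2(2^b-1)\ge p^2/8-O(p). \qquad ∎
$$

### 4.4 The setting of many latent variables

When the two items of a cherry are very reliable, disagreement between them acts as a missing value of their parent. This gives a limiting likelihood in which we can encode a polytope.

Let $\mathcal F$ be the set of faces of the cube $\{0,1\}^K$, vertices included, that contain neither $\mathbf 0$ nor $\mathbf 1$. Let $\Delta$ be the simplex of probability vectors $\xi$ on the vertices other than $\mathbf 0$ and $\mathbf 1$. Let $\mathcal H$ be the convex cone of functions on $[-1,1]^K\times\Delta$ of the form
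$$
H(\gamma,\xi)=\sum_kb_k\log(1-\gamma_k^2)+\sum_{C\in\mathcal F}u_C\log\Big(\sum_{\alpha\in C}\xi_\alpha\prod_{k\text{ free in }C}\big(1+(-1)^{\alpha_k}\gamma_k\big)\Big), \tag{6}
$$
with $b_k,u_C\ge0$. Terms with coefficient zero are omitted.

**Lemma 9.** *If $K\ge2$ and some $H\in\mathcal H$ has $L$ disjoint summits, then $\operatorname{Max}(\mathcal M)\ge L$.*

*Proof.* Add a small multiple of $\sum_k\log(1-\gamma_k^2)+\sum_\alpha\log\xi_\alpha$. By Lemma 8(b), we may assume that the summits are interior and that all $b_k$ and all vertex weights are positive.

Give each item a *default answer*. For the first two items of a star it is the value of the parent, and for the other items it is 0. Let $\varepsilon\rho_{j,h}$ be the odds that item $j$ deviates from its default when its parent equals $h$. Let $W_\alpha$ be the mass of the event that $A=\alpha$ and no item deviates. These are coordinates on the positive parameter space. For $\alpha\ne\mathbf 0,\mathbf 1$, write $W_\alpha=\varepsilon\omega_\alpha$.

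For $h\in\{0,1\}$, let $\mathbf h$ be the corresponding constant state. We put data on three kinds of cells.

1. The default cell of $\mathbf h$ gets weight 1. Here $P_y=W_{\mathbf h}+O(\varepsilon^2)$.
2. That cell with answer $j$ flipped gets weight $\varepsilon b_{j,h}$, with $b_{j,h}>0$ chosen below. Here $P_y=\varepsilon\,(W_{\mathbf h}\rho_{j,h}+O(\varepsilon))$.
3. For $C\in\mathcal F$, take the cell whose first two answers are $(0,1)$ in each star free in $C$, with all other answers at their defaults. It gets weight $\varepsilon u_C$.

For a cell of the third kind, a state in $C$ needs exactly $\dim C$ deviations, and any other state needs at least $\dim C+2$. Hence
$$
P_y=\varepsilon^{1+\dim C}\Big(\sum_{\alpha\in C}\omega_\alpha\prod_{k\text{ free in }C}\sigma_{k,\alpha_k}+O(\varepsilon)\Big).
$$
Here $\sigma_{k,0}=\rho_{j',0}$ and $\sigma_{k,1}=\rho_{j,1}$, where $j,j'$ are the first two items of star $k$. Also,
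$$
\sum_yP_y=W_{\mathbf 0}+W_{\mathbf 1}+\varepsilon\Big(\sum_{j,h}W_{\mathbf h}\rho_{j,h}+\sum_\alpha\omega_\alpha\Big)+O(\varepsilon^2).
$$

Up to a constant, the log-likelihood is therefore
$$
\sum_h(\log W_{\mathbf h}-W_{\mathbf h})+\varepsilon\,(f+O(\varepsilon))
$$
locally uniformly, for a continuous function $f$. The first sum is maximal at $W_{\mathbf 0}=W_{\mathbf 1}=1$, and there
$$
f=\sum_{j,h}(b_{j,h}\log\rho_{j,h}-\rho_{j,h})+\sum_Cu_C\log\Big(\sum_{\alpha\in C}\omega_\alpha\prod_{k\text{ free in }C}\sigma_{k,\alpha_k}\Big)-\sum_\alpha\omega_\alpha .
$$

Give both $\sigma_{k,0}$ and $\sigma_{k,1}$ the weight $b_k$, and put $b_{j,h}=1+h$ for the remaining $\rho_{j,h}$. Substitute $\sigma_{k,h}=R_k(1+(-1)^h\gamma_k)$ and $\omega=R\xi$. Then $f$ is $H(\gamma,\xi)$ plus separate functions of $R$, of each $R_k$, and of each remaining $\rho_{j,h}$. Each of these has the form $c\log s-c's$ with $c,c'>0$, so it has a unique maximum.

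Thus $f$ has $L$ disjoint summits on $W_{\mathbf 0}=W_{\mathbf 1}=1$. By Lemma 8(a), the log-likelihood has $L$ disjoint summits for small $\varepsilon$.

On these summits, $a_{j,1}>a_{j,0}$ for the first two items of each star because $\varepsilon$ is small. It holds for the other items because $(\rho_{j,0},\rho_{j,1})$ is near $(1,2)$. The tensor $W$ is near the indicator of $\{\mathbf 0,\mathbf 1\}$, so its $2\times2^{K-1}$ flattenings have rank two. The flattenings of $w$ differ from these by row and column scalings. The points are therefore identifiable. ∎

The last step uses the sawtooth approximation of a parabola from Yarotsky (2017). Encoding exponentially many facets with few variables goes back to Ben-Tal and Nemirovski (2001). Pardalos and Vavasis (1991) showed that a single nonconvex direction already makes quadratic programming hard.

**Lemma 10.** *Let $K\ge8$ and $n=2^{K-7}-1$. Some $H\in\mathcal H$ has $2^n+1$ disjoint summits.*

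*Proof. Step 1: a quadratic program.* Consider
$$
\Pi=\big\{(x_0,\dots,x_n)\in[0,1]^{n+1}:\ x_{i+1}\le2\min(x_i,1-x_i)\big\},
$$
and put $q(x)=x(1-x)$. The function $z+q(z)$ is strictly increasing on $[0,1]$ and equals $4q(x)$ at $z=2\min(x,1-x)$. On $\Pi$ we therefore have $4q(x_i)\ge x_{i+1}+q(x_{i+1})$. Iterating gives
$$
q(x_0)\ge\sum_{i=1}^n4^{-i}x_i .
$$
Equality holds exactly when $x_{i+1}=2\min(x_i,1-x_i)$ for every $i<n$ and $x_n\in\{0,1\}$. There are $2^n+1$ such points, one for each $x_0\in2^{-n}\mathbb Z\cap[0,1]$. Consequently
$$
-\zeta^2+2\zeta x_0-x_0+\sum_{i=1}^n4^{-i}x_i=-(\zeta-x_0)^2-\Big(q(x_0)-\sum_{i=1}^n4^{-i}x_i\Big)
$$
has exactly $2^n+1$ maximizers on $\mathbb R\times\Pi$.

Under the substitution $\gamma=-\zeta/\Lambda$, this function is the locally uniform limit, as $\Lambda\to\infty$, of
$$
J(\gamma,x)=\Lambda^2\log(1-\gamma^2)-2\Lambda\gamma x_0-x_0+\sum_{i=1}^n4^{-i}x_i .
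$$
Fix $\Lambda$ so large that $J$ has $2^n+1$ disjoint summits on $[-1,1]\times\Pi$.

*Step 2: variables in the cube.* Write a vertex as $(\alpha_1,\alpha_2,\lambda,s)$, with a label $\lambda\in\{0,1\}^5$ and an address $s\in\{0,1\}^{K-7}$. List the addresses $s_0,\dots,s_n$ along a Hamiltonian path.

A *slot* is one of the triples $(\alpha_2,\lambda,s)=(1,e_c,s_i)$, or the extra triple $V=(0,e_3,s_0)$. At address $s_i$, name the slots as follows:

- Those with labels $e_3,e_4,e_5$ are $X_i,S_i,S_i'$.
- Those with labels $e_1,e_2$ are $I_i,O_i$ for even $i$, and $O_i,I_i$ for odd $i$.

Thus $O_i$ and $I_{i+1}$ are adjacent. Give the slots $S_i,S_i'$ mass $M_v=1$, and every other slot mass $M_v=M\ge2$.

We now restrict the domain three times, each time to the maximizers of a member of $\mathcal H$.

First, $h_1=\sum_{k\ne2}\log(1-\gamma_k^2)$ forces $\gamma_k=0$ for $k\ne2$.

Second, the edges in direction 1 give $h_2=\sum_vM_v\log(\xi_{(0,v)}+\xi_{(1,v)})$, summed over the slots. At its maximizers, $\xi$ vanishes off the slots and, up to one common constant factor,
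$$
\xi_{(0,v)}=M_v+Z_v,\qquad \xi_{(1,v)}=M_v-Z_v,\qquad |Z_v|\le M_v .
$$
From now on, the name of a slot $v$ also denotes its variable $Z_v$.

Third, we impose
$$
\begin{gathered}
I_i+X_i=0,\qquad I_i+O_i+S_i=-1,\qquad X_i+O_i+S_i'=2^{-i}-1\qquad(0\le i\le n),\\
O_i+I_{i+1}=0\quad(0\le i<n),\qquad O_n=0,\qquad V=0 .
\end{gathered} \tag{7}
$$
Each equation has the form $Z_C=c_C$, where $Z_C$ sums the variables of the slots in a face $C$ of the cube on coordinates $2,\dots,K$. To see this, take the smallest face containing the slots in the equation. It contains no other slot, since the labels are unit vectors. Coordinate 2 is not free in $C$, and both $\{0\}\times C$ and $\{1\}\times C$ belong to $\mathcal F$.

Let $M_C$ be the total mass of the slots in $C$, so that $|c_C|<M_C$. The function
$$
h_3=\sum_C\big[(M_C+c_C)\log(M_C+Z_C)+(M_C-c_C)\log(M_C-Z_C)\big]
$$
is, up to a constant, the restriction of a member of $\mathcal H$. Its maximizers are exactly the solutions of (7) with $|Z_v|\le M_v$, provided there is one.

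Put $X_{n+1}=0$. Under (7), the inequalities $S_i,S_i'\ge-1$ say that
$$
X_{i+1}\le X_i,\qquad X_{i+1}\le2^{-i}-X_i .
$$
These imply all the other bounds $|Z_v|\le M_v$. In the coordinates $x_i=2^iX_i$, the solution set is exactly $\Pi$. The remaining domain is thus $[-1,1]\times\Pi$, with first coordinate $\gamma=\gamma_2$, whatever the value of $M$.

*Step 3: the objective.* On this domain, the two vertices over $X_i$ give the terms
$$
M\log(M\pm X_i)=\text{const}\pm2^{-i}x_i+O(1/M).
$$
Nonnegative combinations of these approximate any linear function of $x$. The edge in direction 2 joining $(0,X_0)$ and $(0,V)$ gives
$$
2M\log\big((M+x_0)(1-\gamma)+M(1+\gamma)\big)=\text{const}+(1-\gamma)x_0+O(1/M).
$$
The term $\log(1-\gamma^2)$ is also available in (6). Hence some $h_4\in\mathcal H$ restricts to $J+\text{const}+O(1/M)$. For large $M$, this restriction has $2^n+1$ disjoint summits.

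Apply Lemma 8(a) three times, choosing $\eta_3$, then $\eta_2$, then $\eta_1$ sufficiently small. The function
$$
h_1+\eta_1\big(h_2+\eta_2(h_3+\eta_3h_4)\big)\in\mathcal H
$$
has at least $2^n+1$ disjoint summits. ∎

Since $2^{K-7}-1\ge2^{K-8}$, Lemmas 9 and 10 prove Theorem 2(ii).

### 4.5 Questions left open

Theorem 1 gives the leading term of the exponent, but no exact formula. The bounds of Theorem 2 match it up to a constant factor in the exponent when $2^K=O(p)$, and up to a factor $O(K)$ for cherries.

**Problem 1.** Is $\log\operatorname{Max}(\mathcal M)$ asymptotic to $\log\operatorname{ML}(\mathcal M)$?

Theorem 2 is a worst-case statement. Its tables have very unequal counts, and we have not bounded their sample sizes.

**Problem 2.** How many local maxima can occur for a given sample size? Can a BLESS likelihood have a suboptimal interior local maximum when the table is itself proportional to an identifiable distribution in the model?
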